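# Feature-Based Simulation of Arbitrary Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any two-player zero-sum game with $d$ outcomes, and regard its value as a function of the $d$ payoffs. The game may have simultaneous moves, hidden information and any number of states. We ask how many features a turn-based stochastic game with a linear transition model needs in order to reproduce this function within $\epsilon$. We prove that $2d+1$ features suffice for every $\epsilon$, with two actions per state, at the price of an exponentially long horizon $H=1/(1-\gamma)$. For fixed $d$, a second construction has $H=\mathrm{poly}(1/\epsilon)$ and $O(\log^d(1/\epsilon))$ features, where the classical minimax representation uses of order $\epsilon^{-(d-1)}$. When both factors of the transition model are nonnegative, this trade-off is unavoidable. For fixed $d$, from polynomial horizons upward, the number of features required is polynomially related to $\lceil\log(1/\epsilon)/\log\log H\rceil$. Finally, we give games with seven signed features that no bounded number of such nonnegative features can simulate at polynomial horizon.

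## 1 Introduction

In a two-player turn-based stochastic game (2-TBSG), each state belongs to one player, who sees the state and chooses the action. Jia, Yang and Wang [1] study the case where the transition model is embedded in a space of $K$ features. They find an $\epsilon$-optimal strategy from $\tilde O(K/((1-\gamma)^4\epsilon^2))$ samples, up to a condition number of the features, however large the game is.

Their model appears to be narrow in two ways:

- The players never move simultaneously and have no private information.
- One move affects the rest of the play only through a transition matrix of rank $K$.

On its own, the first restriction does not limit the possible values. One player can announce a mixed strategy, and the other can then reply. However, the announcement must be stored in the state, which takes one feature for each possible announcement. The second restriction rules this out.

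This leads to the question of the present paper: *which games can a 2-TBSG with few features stand in for?* Reproducing one number is trivial, so we let $d$ payoffs vary and ask for the whole value function. With one player the answer is immediate. The value is a maximum of affine functions, so a single decision followed by a lottery over the outcomes reproduces it. With two players the value is neither convex nor concave, and may have structure at every scale.

We show that feature-based 2-TBSGs can stand in for all games. With $2d+1$ features they approximate every value function of $d$ payoffs to any accuracy (Theorem 1). The announcement is never stored. It is expressed through the rates at which the opponent is offered chances to stop the game.

This construction needs a horizon that is exponential in $1/\epsilon$. To shorten it, we process the announcement digit by digit. For every $\ell$ this gives $O_d(\ell^d)$ features and $\log H=O_d(\epsilon^{-1/\ell}\log(1/\epsilon))$ (Theorem 2). Conversely, for stochastic features, a class that includes the anchor features of [2], a fixed $K$ forces $\log H=\Omega(\epsilon^{-1/(2K+1)})$ (Theorem 3). So the two parameters $K$ and $1/(1-\gamma)$ of [1] can be exchanged for one another, and we determine the rate up to a polynomial in $K$. We also show that the signed features allowed in [1] are strictly more powerful than stochastic ones (Theorem 4).

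Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the basic construction, and Section 5 the one with a shorter horizon. Section 6 states the trade-off. Complete proofs are in the appendices.

## 2 Related Works

Stochastic games were introduced in [3]; see [4] for the standard theory. Sample complexity bounds for 2-TBSGs appear in [1, 5, 6]. Linear models for simultaneous-move games are studied in [7], which treats turn-based games as a special case. Recent polynomial-time algorithms [8, 9] concern computing the value of a given game. These works do not ask which value functions a given number of features can express.

The closest results are the minimax representations of monotone, additively homogeneous maps [10, 11, 12]. They show that every such map is the value of a two-move game of perfect information, and formula (2) below is their discretization. This game has one state and one feature for each point of a net on a $(d-1)$-dimensional surface, hence of order $\epsilon^{-(d-1)}$ features in the worst case. We know of no earlier representation whose rank is independent of $\epsilon$, or polylogarithmic in $1/\epsilon$. Theorem 1 is analogous in form to Kolmogorov's superposition theorem [13], but does not use it. Comparing models through their values follows the value equivalence principle of [14].

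Several of our tools have precedents. Exits on widely separated time scales produce the oscillating values in [15]. Repeated folding comes from depth separations for neural networks [16]. Removing one coordinate at the cost of a logarithmic factor is in the spirit of [17], and packing several numbers into one monotone quantity is used for monotone real circuits in [18]. The lower bound is a fooling-set argument [19]. Its rounding step is motivated by the stability of Markov chains under relative perturbations [20, 21].

It is known that low-rank transition matrices can have much larger nonnegative rank [22], and matrices of squared distances are a standard example of this gap [23]. Such results concern factorizations of one fixed matrix. Theorem 4 uses squared distances to rule out *every* game with approximately the same value function, whatever its states and transitions are.

## 3 Preliminaries

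**Basics of 2-TBSG.** A 2-TBSG $(\mathcal S_1\cup\mathcal S_2,\mathcal A,P,r,\gamma)$ has finitely many states and actions. Player 1 owns $\mathcal S_1$ and maximizes the expected discounted reward, and player 2 owns $\mathcal S_2$ and minimizes it. We write $\sigma,\tau$ for their deterministic stationary strategies. There is an equilibrium $(\sigma^*,\tau^*)$, whose value $v^*$ satisfies $V^{\sigma,\tau^*}\le v^*\le V^{\sigma^*,\tau}$ for all $\sigma,\tau$. The *horizon* is $H=1/(1-\gamma)$. Rewards lie in $[-1,1]$, and the map $r\mapsto(1+r)/2$ gives the normalization of [1].

**Features and Probability Transition Model.** The game has $K$ *features* if
$$P(s'|s,a)=\sum_{k=1}^K\phi_k(s,a)\psi_k(s').$$
We call the features *stochastic* if both $\phi$ and $\psi$ are nonnegative. After rescaling, each $\psi_k$ and each $\phi(s,a)$ is then a probability vector. This is stronger than the nonnegativity condition of [1], which concerns $\phi$ only. It is implied by the anchor assumption of [2].

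**Outcomes and Simulation.** A function $g:\mathbb R^d\to\mathbb R$ is *topical* if it is nondecreasing in each coordinate and $g(x+c\mathbf 1)=g(x)+c$. Such a function is 1-Lipschitz in the sup norm. It is *normalized* if $g(0)=0$.

Suppose that strategies $\alpha,\beta$ in an arbitrary game produce a distribution $p(\alpha,\beta)$ on $d$ outcomes. Then $g(x)=\sup_\alpha\inf_\beta\langle p(\alpha,\beta),x\rangle$ is topical and normalized. One example is the normalized discounted value of a simultaneous-move game with $d$ states, as a function of the state rewards $x$, for any action sets and any discount factor.

**Definition 1.** A *2-TBSG with $d$ outcomes* has a start state $s_0$, an absorbing sink with zero reward, and states $o_1,\dots,o_d$, all distinct. The only action at $o_i$ pays $x_i$ and leads to the sink. Nothing else depends on $x$. The game *$\epsilon$-simulates* $g$ if $|v^*(s_0;x)-g(x)|\le\epsilon$ for all $x\in[0,1]^d$.

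For each strategy pair $\pi$ of such a game,
$$V^\pi(s_0;x)=c^\pi+\langle p^\pi,x\rangle,\qquad p^\pi\ge0,\quad \|p^\pi\|_1\le1. \tag{1}$$

**Gadgets.** We build games from undiscounted pieces. A *gadget* has finitely many *exits* and finitely many *hubs*, one of which is its output. Each hub is a probability distribution on its own finite set of states. Each state belongs to one player and has at most two actions. An action pays a reward and moves to a random hub or exit. At a hub the next state is drawn at once. Exit $i$ ends the play with payment $x_i$.

The *size* of a gadget is its number of hubs. Its *cost* is at most $T$ if all rewards lie in $[-T,T]$ and, under every strategy pair, the expected number of moves from every hub is at most $T$. The game is then transient, so its Bellman equations have a unique solution, which is the max-min total reward [4]. The *value* of the gadget is the value of its output hub. It is a topical function of $x$.

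We use four elementary operations.

- *Composition.* Outputs of gadgets can serve as exits of other gadgets, in an acyclic pattern. Values compose, and sizes and costs add.
- *Averaging.* A convex combination of inputs plus a constant is the value of a gadget of size one.
- *Scaling.* Multiplying all rewards by $c>0$ turns $g(x)$ into $cg(x/c)$, and multiplies the cost by at most $\max(1,c)$.
- *Flipping.* Exchanging the players and negating the rewards turns $g(x)$ into $-g(-x)$.

**Lemma 1.** *Let a gadget have $d$ exits, size $k$ and cost $T$. For every $H\ge4T^4/\epsilon$, its value is $\epsilon$-simulated by a 2-TBSG with horizon $H$, at most two actions per state, and $k+d+1$ stochastic features.*

**Notations.** For a finite nonempty $Y\subset\mathbb R^m$ we write
$$g_Y(x)=\max_{y\in Y}\min_{i}(x_i-y_i).$$
Logarithms are natural unless a base is given. The letter $C$ denotes absolute constants, and $C_d$ and $O_d(\cdot)$ allow dependence on $d$. Throughout, $d\ge2$ and $0<\epsilon\le1/2$.

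## 4 A Basic Construction with $2d+1$ Features

### 4.1 Construction and Parametrization

Let $g$ be normalized and topical, let $0<\eta\le1$, and put $Y=\{y\in\eta\mathbb Z^d\cap[-2,2]^d:g(y)\ge0\}$. Then
$$g(x)-\eta\le g_Y(x)\le g(x)\qquad\text{for }x\in[0,1]^d. \tag{2}$$
The upper bound follows from $g(x)\ge g(y)+\min_i(x_i-y_i)$. For the lower bound, round $x-g(x)\mathbf 1$ up to the grid.

It therefore suffices to simulate $g_Y$, in which player 1 names $y$ and player 2 picks a coordinate. The difficulty is that player 2 cannot be told $y$.

Let $Y\subset[-1,1]^m$. For $i\ge2$, let $A_i$ be the set of values taken by $y_i$ on $Y$, and suppose that $|A_i|\le q$. The first coordinate is unrestricted.

> **Construction 1 (Selection gadget).** Set $\theta=\eta/(8m)$, $\kappa=\theta^{2q}/m$ and $\theta'=\theta\eta/(18|Y|)$. Let $w_i$ be the distribution on $A_i$ whose weights decrease by a factor $\theta^2$ from each value to the next larger one.
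>
> 1. For $i\ge2$, hub $h_i$ draws $a\sim w_i$. Player 2 either returns to $h_1$ with reward $0$, or takes exit $i$ with reward $-a$.
> 2. The output hub $h_1$ draws $y\in Y$ uniformly. Player 1 has two actions.
>    - *Play:* receive $-\kappa\theta y_1$. Go to each $h_i$, $i\ge2$, with probability $\kappa/w_i(y_i)$, to exit 1 with probability $\kappa\theta$, and otherwise to $h_1$.
>    - *Pass:* receive $-5\kappa\theta'$. Go to exit 1 with probability $\kappa\theta'$, and otherwise to $h_1$.

When $y$ is played, player 2 is offered the payoff $x_i-y_i$ with probability $\kappa$ for every $i\ge2$. Offers that are better for player 2 are much rarer. Thus each $y$ is tested against its own thresholds, although all of them share the same $m-1$ hubs.

**Lemma 2.** *Construction 1 has size $m$ and cost $|Y|(2m/\eta)^{O(q)}$. Its value is within $\eta$ of $g_Y$ on $[-1,1]^m$.*

### 4.2 Feature Complexity Analysis

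**Theorem 1 (Universality).** *Every normalized topical function on $\mathbb R^d$ is $\epsilon$-simulated by a 2-TBSG with $2d+1$ stochastic features and at most two actions per state. Any horizon with $\log H\ge C(d+1/\epsilon)\log(d/\epsilon)$ can be used.*

The proof is in Appendix A. One may add, for each feature, an unreachable state whose feature vector is the corresponding unit vector. The game then satisfies the anchor assumption, and Assumption 1 of [1] holds with $L=1$.

**Remark 1.** At least $d$ features are necessary, even if they are signed. Suppose that $\max_ix_i$ is simulated with $\epsilon<1/4$. Pair player 1's equilibrium strategy at $x=e_i$ with player 2's at $x=0$. By (1), this pair has $p_i^\pi\ge v^*(s_0;e_i)-v^*(s_0;0)>1/2$. These $d$ vectors $p^\pi$ form a strictly diagonally dominant matrix. They all lie in the span of the $K$ vectors $(\psi_k(o_i))_{i\le d}$, so $K\ge d$.

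## 5 Horizon-Reduced Simulation

The cost of Construction 1 is exponential in the number of values taken by all coordinates but one. Fix an integer $b\ge2$. We distinguish *short* coordinates of $Y$, which take at most $b$ values, from *long* coordinates, which are unrestricted. We will replace long coordinates by short ones, one at a time.

### 5.1 Feedback

It is enough to decide, with a small margin, whether the desired value is above or below a reference level.

**Lemma 3.** *Let $G(x,u)$ be the value of a gadget of size $k$ and cost $T$, where $u$ is the payment at its last exit. Let $0<\mu\le\Lambda$. There is a gadget of size $k+1$ and cost $6T\Lambda/\mu$ whose value $f(x)$ satisfies, whenever $|x_1-c|\le\Lambda$,*
$$G(x,c)\ge c+\mu\ \Rightarrow\ f(x)\ge c,\qquad G(x,c)\le c-\mu\ \Rightarrow\ f(x)\le c.$$

### 5.2 Folding

The digits of an input are not monotone functions of it, so no gadget computes them. Its prefixes are monotone, and we obtain them from the staircase
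$$R(x_1,x_2)=\max_{k\in\mathbb Z}\min(x_1-k,\ x_2+k).$$

**Lemma 4.** *Let $M=b^J\ge8$.*

*(a) A gadget of size $4J$ and cost $M^{O(b)}$ approximates $R$ within $M^{-3}$ on $[-M,M]^2$.*

*(b) For each integer $1\le B\le M$, a gadget of size $O(J)$ and cost $M^{O(b)}$ has a value $S$ with $|S(a,0)-\lfloor a/B\rfloor|\le1/(4M)$ for all integers $0\le a<M$.*

### 5.3 Removing a Long Coordinate

Let $Y\subset\{0,\dots,M-1\}^{D+m}$, where $M=b^J$, the first $D\ge2$ coordinates are long, and the last $m$ are short. Given $z$ in the same grid, we want to decide whether $z\ge y$ for some $y\in Y$. Write $a^{(j)}=\lfloor a/b^j\rfloor$ for a prefix of $a$, and $a[j]=a^{(j)}-ba^{(j+1)}$ for a digit.

For $j=J,J-1,\dots,0$, call $y\in Y$ *$j$-admissible* if
$$\begin{aligned}
&\text{(A)}\quad Mz_1^{(j)}+z_i\ \ge\ My_1^{(j)}+y_i &&\text{for }2\le i\le D,\\
&\text{(B)}\quad z_i\ \ge\ y_i &&\text{for }i>D,\\
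&\text{(C)}\quad E_h\ \le\ y_1[h] &&\text{for }j\le h<J,
\end{aligned}$$
where
$$E_h=\min\{y'_1[h]:\ y'\text{ is }(h+1)\text{-admissible}\},\qquad\min\emptyset=\infty.$$

Condition (A) merges the first coordinate into the other long ones, which leaves $D-1$ long comparisons. It can hold wrongly, when a surplus in $z_1$ hides a deficit in $z_i$. The short comparisons (C) ensure that in this case some other point of $Y$ lies below $z$.

**Lemma 5.** *A $0$-admissible point exists if and only if $z\ge y$ for some $y\in Y$.*

### 5.4 Putting Together

We compute the prefixes by Lemma 4. We then compute $E_{J-1},\dots,E_0$ and the final test by recursive calls with $D-1$ long coordinates, and finish with Lemma 3.

**Proposition 1.** *Let $D\ge1$, $m\ge0$, $\ell\ge1$ and $n=b^\ell$. Let $Y\subset[-1,1]^{D+m}$ have its last $m$ coordinates short. Then a gadget of size $O_D(\ell^{D-1}(\ell+m))$ and cost $|Y|((m+1)n)^{O_D(b)}$ approximates $g_Y$ within $1/n$ on $[-1,1]^{D+m}$.*

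All statements of this section are proved in Appendix B.

## 6 Feature Complexity at a Given Horizon

**Theorem 2 (Upper bound).** *For every integer $\ell\ge1$, every normalized topical function on $\mathbb R^d$ is $\epsilon$-simulated by a 2-TBSG with $O_d(\ell^d)$ stochastic features and at most two actions per state. Any horizon with*
$$\log H\ge C_d\,\epsilon^{-1/\ell}\log(1/\epsilon)$$
*can be used. In particular, $O_d(\log^d(1/\epsilon))$ features suffice with $H=\epsilon^{-O_d(1)}$.*

The next theorem places no restriction on the numbers of states and actions.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/80$, $N=\lfloor1/(80\epsilon)\rfloor$ and $g(x)=R(2Nx_1,2Nx_2)/(2N)$. If a 2-TBSG with $K$ stochastic features and horizon $H$ $\epsilon$-simulates $g$, then*
$$\big(CK^2\log(2KH)\big)^{2K+1}\ge1/\epsilon.$$

We outline the argument here and prove it in Appendix C.

*Proof sketch.* The function $g(\cdot,0)$ has $N$ ramps of slope 1, separated by flat parts. On each ramp, some equilibrium $(\sigma_j,\tau_j)$ has $p_1$ close to 1. For $j<k$, the equilibrium inequalities force the crossed pair $(\sigma_j,\tau_k)$ to have $p_1$ bounded away from 1.

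Since the game is turn-based, the transition matrix on the $K$ features is a sum of one term depending on $\sigma$ and one depending on $\tau$. A large $p_1$ therefore has a certificate that the two players can check separately. The certificate consists of an ordering of the features and $2K+1$ numbers, each needed only to relative precision of order $1/K$. No two of the $N$ equilibria can share a certificate. ∎

For this staircase with $d=2$, Lemmas 4(a) and 1 give $4J+3$ features and $\log H=O_J(\epsilon^{-1/J}\log(1/\epsilon))$. Hence, for fixed $K\ge7$ and $\epsilon\to0$, its shortest horizon with $K$ stochastic features is $\exp(\epsilon^{-\Theta(1/K)})$. For general functions we have the following.

**Corollary 1.** *Let $K^*_d(\epsilon,H)$ be the least number of stochastic features that suffices to $\epsilon$-simulate every normalized topical function on $\mathbb R^d$ at horizon $H$. Put $\ell=\lceil\log(1/\epsilon)/\log\log H\rceil$. For $\epsilon\le1/80$ and $H\ge\epsilon^{-C_d}$,*
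$$\Omega(\ell)\le K^*_d(\epsilon,H)\le O_d(\ell^{2d}).$$

The last theorem, proved in Appendix D, shows that the sign of the features matters.

**Theorem 4 (Signed features).** *For every $\epsilon\le1/320$ there is a topical function on $\mathbb R^2$ that is $\epsilon$-simulated with seven features and $H=O(\epsilon^{-6})$, while every $\epsilon$-simulation of it with $K$ stochastic features satisfies*
$$\big(CK^2\log(2KH)\big)^{2K+1}\ge\epsilon^{-1/2}.$$

## 7 Conclusion

Taking turns and having few features do not restrict the value functions that a zero-sum game can approximate, provided that the horizon is free to grow. At a given horizon, the number of stochastic features needed is governed by $\log(1/\epsilon)/\log\log H$. No such trade-off arises with one player.

These are results about representation. Our games can have $\epsilon^{-\Theta(d)}$ states, and we claim no faster algorithm for solving games. Two questions remain open. The first is the exact exponent in Corollary 1. The second is whether $O_d(1)$ signed features are universal at polynomial horizon. Theorem 4 shows that counting ramps cannot exclude this.

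## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** Divide all rewards by $T$. Let each action follow its original transition with probability $1/T$, and otherwise return to the hub of its state. The Bellman equations for the hubs keep the same solution. The expected number of moves from each hub is multiplied by $T$.

Now turn the exits into $o_1,\dots,o_d$ and add the sink. Add a start state whose only action has zero reward and leads to the output hub. Every row of the transition matrix is a convex combination of the $k$ hub distributions and the point masses at $o_1,\dots,o_d$ and the sink. This gives $k+d+1$ stochastic features.

It remains to introduce the discount. Fix a strategy pair, and let $Z$ be the time at which an outcome is reached. Suppose that $\mathbb EZ\le T'$ from every state other than the sink. By the Markov property,
$$\mathbb E\,\frac{Z(Z+1)}2=\sum_{t\ge0}\mathbb E(Z-t)_+\le T'\sum_{t\ge0}\Pr(Z>t)\le T'^2.$$
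All rewards lie in $[-1,1]$, so discounting changes the expected total reward by at most
$$\mathbb E\sum_{t=0}^Z(1-\gamma^t)\le T'^2/H. \tag{3}$$
The same bound holds for the max-min value. Here $T'=T^2+1\le2T^2$, so the change is at most $\epsilon$. ∎

**Proof of Lemma 2.** We have $w_i(a)\ge\theta^{2(q-1)}/2\ge\theta^{2q}$. Hence $\kappa/w_i(y_i)\le1/m$, and the transition probabilities are valid. At least every second move is made by player 1, and each such move exits with probability at least $\kappa\theta'$. All rewards lie in $[-1,1]$. The cost is therefore at most $1+2/(\kappa\theta')$, which has the stated form.

Let $v$ be the value of $h_1$ and put $z=x-v\mathbf 1$. For $i\ge2$, the value of $h_i$ is $v+\chi_i(z_i)$, where
$$\chi_i(t)=\sum_{a\in A_i}w_i(a)\min(0,t-a)\le0.$$
Playing $y$ is worth $v+\kappa D_y$ and passing is worth $v+\kappa D_0$, where
$$D_y=\theta(z_1-y_1)+\sum_{i\ge2}\frac{\chi_i(z_i)}{w_i(y_i)},\qquad D_0=\theta'(z_1-5).$$
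So the value is the root of the strictly decreasing function $\Phi(v)=\sum_{y\in Y}\max(D_y,D_0)$. We evaluate $\Phi$ at $v=g_Y(x)\pm\eta$. At both points $|z_1|\le4$, so $-9\theta'\le D_0<0$.

Let $v=g_Y(x)+\eta$. Every $y$ has a coordinate with $z_i-y_i\le-\eta$. If $i=1$, then $D_y\le-\theta\eta<0$. If $i\ge2$, the term $a=y_i$ gives $D_y\le5\theta-\eta<0$. Hence $\Phi(v)<0$.

Let $v=g_Y(x)-\eta$. Some $y$ satisfies $z\ge y+\eta\mathbf 1$. Only values $a>y_i$ contribute to $\chi_i(z_i)$, and they satisfy $a-z_i\le2$. Therefore
$$\frac{\chi_i(z_i)}{w_i(y_i)}\ge-2\sum_{r\ge1}\theta^{2r}\ge-4\theta^2,\qquad D_y\ge\theta\eta-4m\theta^2=\frac{\theta\eta}2.$$
Hence $\Phi(v)\ge\theta\eta/2-9\theta'|Y|=0$. The root lies between the two points. ∎

**Proof of Theorem 1.** Use (2) with $\eta=\epsilon/3$. Each coordinate of $Y$ takes at most $13/\epsilon$ values, and $|Y|\le(13/\epsilon)^d$. By Lemma 2 and scaling, a gadget of size $d$ approximates $g_Y$ within $\epsilon/3$. Its cost satisfies $\log T=O((d+1/\epsilon)\log(d/\epsilon))$. Apply Lemma 1 with accuracy $\epsilon/3$. ∎

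## Appendix B. Proof of Theorem 2

### B.1 Feedback and Folding

**Proof of Lemma 3.** Put $\theta=\mu/(\mu+\Lambda)$. Replace the last exit by a new hub, and make it the output. Its only state moves, with zero reward, to exit 1 with probability $\theta$ and to the old output otherwise. The expected number of moves is at most $T+(T+1)/\theta\le6T\Lambda/\mu$.

The value $f(x)$ is the root of
$$c\mapsto\theta(x_1-c)+(1-\theta)\big(G(x,c)-c\big).$$
This function is strictly decreasing because $G$ is topical. Since $\theta\Lambda=(1-\theta)\mu$, it is nonnegative at $c$ under the first hypothesis and nonpositive under the second. ∎

**Proof of Lemma 4.** (a) Write $\bar x=(x_1+x_2)/2$ and $t=(x_1-x_2)/2$. Then $\min(x_1-k,x_2+k)=\bar x-|t-k|$, so $R=\bar x-\operatorname{dist}(t,\mathbb Z)$. Define
$$f_j(x)=\Big(\min_{|k|\le b}\max(x_1-kb^j,\,x_2+kb^j),\ \ \max_{|k|\le b}\min(x_1-kb^j,\,x_2+kb^j)\Big),$$
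with $k$ ranging over integers. If $|t|\le b^{j+1}$, then $f_j$ preserves $\bar x$ and replaces $t$ by $\operatorname{dist}(t,b^j\mathbb Z)$. This does not increase $|t|$ or change $\operatorname{dist}(t,\mathbb Z)$.

Thus, on $[-M,M]^2$, the second coordinate of $f_0\circ\cdots\circ f_{J-1}$ is $R$, and all intermediate points stay in the square. Each coordinate of $f_j$ is a function $g_Y$ with $|Y|=2b+1$, or its flip. Using Lemma 2 and scaling, approximate it within $M^{-3}/J$ on $[-2M,2M]^2$ by a gadget of size 2. The maps $f_j$ are 1-Lipschitz, so the errors add up to at most $M^{-3}$.

(b) The case $B=1$ is trivial. For $B\ge2$, let $\tilde R$ be the approximation from (a), and put
$$G(x_1,x_2,u)=\tilde R\Big(u+\frac{x_1-u}{B-1},\ x_2\Big).$$
The first argument is a convex combination of $x_1$ and $u$. With $R$ in place of $\tilde R$, the quantity $G(a,0,u)-u$ equals
$$\max_{k\in\mathbb Z}\min\Big(\frac{a-(B-1)k-u}{B-1},\ k-u\Big).$$
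Let $k_0=\lfloor a/B\rfloor$ and $\eta=1/(4M)$. At $u=k_0-\eta$, the term $k=k_0$ is at least $\eta/B$. At $u=k_0+\eta$, every term is at most $-\eta/B$, because $k>k_0$ implies $a-(B-1)k\le k_0$.

After allowing for the error of $\tilde R$, both margins are at least $1/(8M^2)$. Apply Lemma 3 with $\mu=1/(8M^2)$ and $\Lambda=M+1$. ∎

### B.2 Analysis of the Digit Tests

**Proof of Lemma 5.** Let
$$t=\min\{y_1:\ y\in Y,\ y_i\le z_i\text{ for all }i\ge2\}.$$
If the set is empty, put $t=t^{(j)}=\infty$. A point of $Y$ lies below $z$ exactly when $t\le z_1$. We prove two claims by downward induction on $j$.

1. If $t^{(j)}\le z_1^{(j)}$, then every $y$ attaining the minimum $t$ is $j$-admissible.
2. If $y$ is $j$-admissible, then either $t^{(j)}<z_1^{(j)}$, or both $y_1^{(j)}=z_1^{(j)}$ and $t\le y_1$.

*Claim 1.* Conditions (A) and (B) are immediate. For $j\le h<J$ we have $t^{(h+1)}\le z_1^{(h+1)}$. By induction $y$ is $(h+1)$-admissible, so $E_h\le y_1[h]$. This is (C).

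*Claim 2.* Since $D\ge2$ and $|z_2-y_2|<M$, condition (A) gives $y_1^{(j)}\le z_1^{(j)}$. If equality holds, then (A) and (B) give $y_i\le z_i$ for all $i\ge2$, so $t\le y_1$. This covers $j=J$.

Otherwise, let $h\ge j$ be the largest index with $y_1^{(h)}<z_1^{(h)}$. Then $h<J$ and $y_1[h]<z_1[h]$. By (C), some $(h+1)$-admissible $y'$ has $y'_1[h]<z_1[h]$. Apply Claim 2 at level $h+1$ to $y'$. Either $t^{(h+1)}<z_1^{(h+1)}$, or $t\le y_1'$ and $(y'_1)^{(h)}<z_1^{(h)}$. In both cases $t^{(h)}<z_1^{(h)}$, and hence $t^{(j)}<z_1^{(j)}$.

The two claims at $j=0$ prove the lemma. ∎

### B.3 Analysis of the Recursion

**Proof of Proposition 1.** We use induction on $D$. The case $D=1$ is Lemma 2, so let $D\ge2$.

*Reduction to a grid.* Multiply $x$ and $Y$ by $n$, so that the required accuracy becomes 1. Round $Y$ up to integers. This lowers $g_Y$ by at most 1 and keeps short coordinates short. It now suffices to build a gadget whose value $f$ satisfies
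$$g_Y(x)\le f(x)\le g_Y(x)+1. \tag{4}$$
Translate both $x$ and $Y$ by $4n\mathbf 1$. This leaves $g_Y(x)$ unchanged and takes $D+m$ additional hubs. Put $J=\ell+4$ and $M=b^J\ge16n$. Since $|g_Y(x)|\le2n$, the set $Y$ and the points
$$z^-=\lfloor x-g_Y(x)\mathbf 1\rfloor,\qquad z^+=\lceil x-(g_Y(x)+1)\mathbf 1\rceil$$
lie in $\{0,\dots,M-1\}^{D+m}$.

Let $U$ be the set of grid points that lie above some point of $Y$. By integrality of $Y$, we have $z^-\in U$ and $z^+\notin U$. Since $f$ is topical, (4) follows once we have
$$f\ge0\text{ on }U,\qquad f\le0\text{ on the rest of the grid}. \tag{5}$$

We will build an acyclic composition with inputs $(z,u)$. We need its values only at grid points $z$ and at $u=0$.

*Merged coordinates.* For $0\le j\le J$, Lemma 4(b) with inputs $(z_1,u)$ gives a value $S_j$ within $1/(4M)$ of $z_1^{(j)}$. For $2\le i\le D$, form the average
$$X_{j,i}=\frac{MS_j+z_i}{M+1}.$$

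*Digits.* Put $\lambda_J=1/(M+1)$ and $\lambda_j=\lambda_{j+1}/(4b)$. For $h=J-1,\dots,0$ we construct values $W_h$ such that
$$|W_h+E_h\lambda_h|\le\tfrac14\lambda_h\ \text{ if }E_h<\infty,\qquad W_h\le-(b-\tfrac14)\lambda_h\ \text{ if }E_h=\infty. \tag{6}$$
Suppose that this has been done for all $h\ge j$. For $y\in Y$, let $\Gamma_j(y)$ be the minimum of the quantities
$$X_{j,i}-\frac{My_1^{(j)}+y_i-\frac12}{M+1}\ \ (2\le i\le D),\qquad z_i-y_i+\tfrac12\ \ (i>D),\qquad W_h+\big(y_1[h]+\tfrac12\big)\lambda_h\ \ (j\le h<J).$$
They correspond to (A), (B) and (C). Each is at least $\lambda_j/4$ if its condition holds, and at most $-\lambda_j/4$ if it fails. Hence
$$\Gamma_j(y)\ge\lambda_j/4\ \text{ if }y\text{ is }j\text{-admissible},\qquad\Gamma_j(y)\le-\lambda_j/4\ \text{ otherwise}. \tag{7}$$

For $j\ge1$, consider
$$\max_{y\in Y}\min\big(\Gamma_j(y),\ u-y_1[j-1]\lambda_{j-1}\big). \tag{8}$$
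At $u=0$, by (7), this equals $-E_{j-1}\lambda_{j-1}$ if $E_{j-1}$ is finite. Otherwise it is at most $-\lambda_j/4=-b\lambda_{j-1}$.

Expression (8) is a function $g_{Y'}$ of values already constructed, with $|Y'|\le|Y|$. It has $D-1$ long coordinates, namely the $X_{j,i}$, and at most $m+J+1$ short ones. By the induction hypothesis we can approximate it within $\lambda_0/8$. We take this approximation as $W_{j-1}$, and (6) holds.

*The final test.* In the same way, let $G(z,u)$ approximate $\max_y\Gamma_0(y)$ within $\lambda_0/8$. By (7) and Lemma 5, $G(z,0)\ge\lambda_0/8$ on $U$, and $G(z,0)\le-\lambda_0/8$ on the rest of the grid. Lemma 3 with $c=0$, $\mu=\lambda_0/8$ and $\Lambda=M$ gives (5).

*Size and cost.* All inputs and offsets of the recursive calls lie in $[-2M,2M]$. For the $W_h$, this follows from
$$\min\big(-M,\ \min_{h\ge j}W_h\big)-\lambda_0/8\ \le\ W_{j-1}\ \le\ \lambda_0/8.$$
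Also $\lambda_0\ge M^{-5}$, because $(4b)^J\le M^3$. After scaling, each of the $J+1$ recursive calls may therefore use $7J$ in place of $\ell$. The total size is
$$O(J^2+DJ+m)+(J+1)\cdot O_D\big(J^{D-2}(J+m)\big)=O_D\big(\ell^{D-1}(\ell+m)\big).$$
Costs add under composition, and scaling and feedback multiply them by $M^{O(1)}$. Since $M\le n^5$, the total cost is $|Y|((m+1)n)^{O_D(b)}$. ∎

**Proof of Theorem 2.** We may assume $\ell\le\log_2(1/\epsilon)$, since $\epsilon^{-1/\ell}\le4$ already holds at $\ell=\lfloor\log_2(1/\epsilon)\rfloor$. Put $b=\lceil(6/\epsilon)^{1/\ell}\rceil$. Then $b\le12\epsilon^{-1/\ell}$ and $6/\epsilon\le b^\ell\le6/\epsilon^2$.

Take $Y$ from (2) with $\eta=\epsilon/3$. Proposition 1 with $D=d$ and $m=0$, followed by scaling by 2, approximates $g_Y$ within $\epsilon/3$. The size is $O_d(\ell^d)$ and the cost is $\epsilon^{-O_d(b)}$. Apply Lemma 1 with accuracy $\epsilon/3$. ∎

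## Appendix C. Proof of Theorem 3

### C.1 Certificates for Reaching an Outcome

A *rectangle* is a product of a set of strategies of player 1 and a set of strategies of player 2. Recall the coefficient $p_1^\pi$ from (1).

**Lemma 6.** *In a 2-TBSG with outcomes, $K$ stochastic features and horizon $H$, the pairs with $p_1^\pi\ge0.95$ are covered by at most $(CK^2\log(2KH))^{2K+1}$ rectangles, on each of which $p_1^\pi\ge0.9$.*

**Proof.** A pair $\pi=(\sigma,\tau)$ defines a Markov chain on $\{1,\dots,K\}\cup\{\top,\bot\}$, where $\top$ and $\bot$ are absorbing. From $k$, draw $s\sim\psi_k$.

- If $s=o_1$, go to $\top$.
- If $s$ is another outcome or the sink, go to $\bot$.
- Otherwise go to $l$ with probability $\gamma\phi_l(s,\pi(s))$, and to $\bot$ with probability $1-\gamma$.

The expected time to absorption is at most $H$. Let $q_k$ be the probability of reaching $\top$ from $k$. Then $p_1^\pi=\gamma\sum_k\phi_k(s_0,\pi(s_0))q_k$.

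Split the transition matrix as $A^\sigma+A^\tau$ according to the owner of $s$. For a function $u$ on the states of the chain, define
$$D_k^\sigma(u)=\sum_lA^\sigma_{kl}(u_l-u_k),\qquad D_k^\tau(u)=\sum_lA^\tau_{kl}(u_l-u_k).$$

*The rectangles.* Let $0\le u\le1$ with $u_\bot=0$, and let $\alpha\in\mathbb R^K$. Consider the conditions
$$D_k^\sigma(u)\ge\alpha_k-\frac1{100H},\quad D_k^\tau(u)\ge-\alpha_k-\frac1{100H}\quad(k\le K),\qquad\gamma\sum_k\phi_k(s_0,\pi(s_0))u_k\ge0.92. \tag{9}$$
Each involves the strategy of only one player, so together they define a rectangle. For a pair in this rectangle, $u$ decreases in expectation by at most $1/(50H)$ per step. Hence $q\ge u-0.02$, and $p_1^\pi\ge0.9$.

It remains to find, for each pair with $p_1^\pi\ge0.95$, a solution $(u,\alpha)$ of (9) in a small fixed family.

*Rounding the gaps.* Let $0=t_0<\dots<t_r=1$ be the distinct values of $q$, including $q_\bot$ and $q_\top$. Thus $r\le K+1$. Put $\rho=\exp(1/(100(K+1)))$. Let $\delta_i$ be the integer power of $\rho$ with
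$$\rho^{2(i-r)-1}<\frac{\delta_i}{t_i-t_{i-1}}\le\rho^{2(i-r)}.$$
Define $\bar u_k=\delta_1+\dots+\delta_i$ when $q_k=t_i$. Then $0.98q\le\bar u\le q$.

Fix $k\le K$ with $q_k=t_i$. Let $a^+$ and $a^-$ be the expected positive and negative parts of the increment of $\bar u$ in one step from $k$. For $q$, the corresponding two quantities are equal. The gaps above $t_i$ have been multiplied by at least $\rho^{2(i-r)+1}$, and those below $t_i$ by at most $\rho^{2(i-r)}$. Hence $a^+\ge\rho a^-$, and so
$$D_k^\sigma(\bar u)+D_k^\tau(\bar u)\ge(\rho-1)a^-,\qquad D_k^\sigma(\bar u)\ge-a^-,\qquad D_k^\tau(\bar u)\ge-a^-.$$

*Splitting the drift.* If one of the two drifts is negative, the other is therefore at least $\rho$ times its absolute value. So there is a number $\bar\alpha_k\in[-1,1]$, either zero or plus or minus a power of $\rho$, such that
$$D_k^\sigma(\bar u)\ge\bar\alpha_k\ge-D_k^\tau(\bar u).$$

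*Truncation.* Put $\zeta=1/(100(K+2)H)$. Replace by zero every $\delta_i$ and every $\bar\alpha_k$ whose absolute value is below $\zeta$, and call the results $u$ and $\alpha$. Each value of $\bar u$, and each difference of two values, changes by at most $(K+1)\zeta$. The drift conditions in (9) follow. The last condition holds because $0.98\cdot0.95-0.01\ge0.92$.

*Counting.* The pair $(u,\alpha)$ is determined by $r$, by the map $k\mapsto i$, and by at most $2K+1$ numbers. Each of these numbers has $O(\log(1/\zeta)/\log\rho)=O(K\log(2KH))$ possible values. There are at most $(K+2)^{K+1}$ choices of $r$ and the map. This gives the stated bound. ∎

### C.2 Counting Ramps

We say that $g$ has *$N$ ramps of width $\Delta$* if there are $N$ intervals in $[0,1]$, each of length $\Delta$ and at mutual distance at least $\Delta$, with two properties. The function $x\mapsto g(x,0,\dots,0)$ has slope 1 on each interval, and its chords between different intervals have slope at most $2/3$.

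**Lemma 7.** *Suppose that $g$ has $N$ ramps of width $\Delta\ge40\epsilon$, and is $\epsilon$-simulated with $K$ stochastic features and horizon $H$. Then $N\le(CK^2\log(2KH))^{2K+1}$.*

**Proof.** Set all payoffs except the first to zero, and let $F(x)=v^*(s_0;x)$. This function is continuous and piecewise affine. Its average slope on each ramp is at least $1-2\epsilon/\Delta\ge0.95$.

In the $j$-th ramp from the left, choose $x_j$ with $F'(x_j)\ge0.95$, avoiding the finitely many points where two distinct affine functions in (1) meet. Let $(\sigma_j,\tau_j)$ be an equilibrium at $x_j$. Its affine function agrees with $F$ near $x_j$, so $p_1^{\sigma_j,\tau_j}\ge0.95$.

For $j<k$, the equilibrium inequalities give
$$V^{\sigma_j,\tau_k}(s_0;x_j)\ge F(x_j),\qquad V^{\sigma_j,\tau_k}(s_0;x_k)\le F(x_k).$$
Therefore
$$p_1^{\sigma_j,\tau_k}\le\frac{F(x_k)-F(x_j)}{x_k-x_j}\le\frac23+\frac{2\epsilon}\Delta<0.9.$$
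A rectangle containing the $j$-th and $k$-th equilibria also contains $(\sigma_j,\tau_k)$. So each rectangle of Lemma 6 contains at most one of the $N$ equilibria. ∎

**Proof of Theorem 3.** Put $\Delta=1/(2N)\ge40\epsilon$. The function $g(\cdot,0)$ has slope 1 on $[(2k-1)\Delta,2k\Delta]$ for $1\le k\le N$, and is constant between these intervals. A chord from the $j$-th interval to the $k$-th has length at most $3(k-j)\Delta$ and contains $k-j$ flat parts of length $\Delta$. Its slope is thus at most $2/3$. Apply Lemma 7 and use $N\ge1/(160\epsilon)$. ∎

**Proof of Corollary 1.** For the lower bound we may assume $K\le\log(1/\epsilon)$, since otherwise $K=\Omega(\ell)$ already. As $H\ge1/\epsilon$, we then have $\log(CK^2\log(2KH))=O(\log\log H)$. Theorem 3 gives $K=\Omega(\ell)$.

For the upper bound, let $C_d$ be the constant of Theorem 2. If $\log H\ge(C_d\log(1/\epsilon))^2$, apply that theorem with $2\ell$, noting that $\epsilon^{-1/(2\ell)}\le\sqrt{\log H}$. Otherwise apply it with $\lfloor\log_2(1/\epsilon)\rfloor$, which requires only $H\ge\epsilon^{-4C_d}$. In this case $\log\log H=O_d(\log\log(1/\epsilon))$, so $\log(1/\epsilon)=O_d(\ell^2)$. ∎

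## Appendix D. Proof of Theorem 4

Let $N=\lfloor(320\epsilon)^{-1/2}\rfloor$. For $1\le k\le N$ put
$$t_k=\frac kN,\qquad\Delta=\frac1{8N^2},\qquad\theta=\frac1{16N^5},\qquad\beta_k=\frac{t_k^2}4-t_k-\Delta.$$
Besides $o_1$, $o_2$ and the sink, the game has the following states.

- At $s_0$, player 2 chooses $k$. The reward is $\theta\beta_k$. The game moves to $o_1$ with probability $\theta$, to each $c_j$ with probability $(t_j-t_k)^2/(2N)$, and otherwise stays at $s_0$.
- At $c_j$, for $1\le j\le N$, player 1 has two actions. The first returns to $s_0$ with zero reward. The second pays $-t_j^2/4$ and moves to $o_1$ with probability $t_j/2$, and to $o_2$ otherwise.

Let $g$ be the undiscounted value at $s_0$. It is topical.

*Seven features suffice.* Every row of the transition matrix is a linear combination of the point masses at $s_0,o_1,o_2$ and the sink, and the three vectors $(1)_j$, $(t_j)_j$, $(t_j^2)_j$ on the states $c_j$. All rewards lie in $[-1,1]$. The expected time to reach an outcome is at most $1+2/\theta$. By (3), a horizon of $O(N^{10}/\epsilon)=O(\epsilon^{-6})$ gives an $\epsilon$-simulation of $g$.

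*The function $g$ has $N$ ramps.* Take the payoffs $(x,0)$. The second action at $c_j$ is worth $Q_j=t_jx/2-t_j^2/4$. So $g(x,0)$ is the unique root $v$ of
$$\min_k\Big[\theta(x+\beta_k-v)+\sum_j\frac{(t_j-t_k)^2}{2N}(Q_j-v)_+\Big]=0. \tag{10}$$
Let $x\in I_k=[t_k-\Delta,t_k]$ and try $v=x+\beta_k$. Then
$$Q_j-v=\Delta-\frac{(t_j-t_k)^2}4+(t_k-x)\Big(1-\frac{t_j}2\Big).$$
This is at most $0$ for $j\ne k$, and at least $\Delta$ for $j=k$.

Action $k$ gives probability zero to $c_k$, so its bracket in (10) vanishes. For $k'\ne k$ we have $|\beta_{k'}-\beta_k|\le1$, so the bracket is at least $-\theta+\Delta/(2N^3)=0$. Hence $g(x,0)=x+\beta_k$ on $I_k$, and the slope there is 1.

Now let $x\in I_j$ and $x'\in I_k$ with $j<k$. Then
$$\Delta\le x'-x\le\tfrac32(t_k-t_j),\qquad\beta_k-\beta_j\le-\tfrac12(t_k-t_j).$$
The chord therefore has slope at most $2/3$. So $g$ has $N$ ramps of width $\Delta\ge40\epsilon$. Lemma 7, together with $N=\Omega(\epsilon^{-1/2})$, completes the proof. ∎
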